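\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[a4paper,margin=1in]{geometry}
\DeclareMathOperator{\logit}{logit}
\newcommand{\one}{\mathbf 1}
\newcommand{\EE}{\mathbb E}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Semiparametrically Efficient Estimation of the Survival Odds Ratio:\\ Explicit Score, Sharp Threshold and Minimax Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the proportional odds model for right-censored data in which the baseline odds are an unknown function of time and of $d$ covariates. We find the efficient score for a binary treatment explicitly and determine when its variance bound can be attained. Let $s$, $s_\pi$ and $s_c$ be the H\"older exponents, in the covariates, of the failure, treatment and censoring mechanisms, and let $\sigma=s+\min(s,s_\pi,s_c)$. A uniformly efficient estimator exists if and only if $\sigma>d/2$, and we give one in closed form. No smoothness is required of the covariate density, or of the hazards in time. For $\sigma<d/2$ the minimax exponent is at most $(d+\sigma)/(3d)$. It equals this value when $3(s+s_\pi)\ge d+\sigma$, and in particular in randomized trials.
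\end{abstract}

\section{Introduction}

A hazard ratio compares subjects who are still at risk, and these subjects need not be comparable across arms even in a randomized trial \citep{hernan,martinussen}. The survival odds ratio involves no such conditioning. The model in which it is constant has a long history \citep{bennett,murphy,yang,chen}. Efficient estimation was treated by \citet{wu} for two samples, and by \citet{dabrowska} for censored transformation models, where the efficient score involves a Fredholm equation. In these two papers all subjects share one baseline function. \citet{rava} allowed the baseline to depend on the covariates in an arbitrary way, and described the efficient score through an integro-differential equation. They left open the solution of that equation, the asymptotic theory of an estimator, and double robustness. We know of no later work that settles these questions.

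In this paper we first obtain the efficient score from a product integral of $2\times2$ matrices. In doing so we correct the equation of \citet{rava}, which lacks a boundary term. We then show that the score has an exact product-form bias, which leads to a closed-form estimator. Our main results, Theorems \ref{thm2} and \ref{thm3}, give a necessary and sufficient smoothness condition for attaining the efficiency bound, and the minimax exponent below this threshold when the propensity score is not too rough.

Several of our tools come from earlier work. Given the covariates the model is a two-sample model, so Theorem \ref{thm1} is an explicit form, for each covariate value, of the projection studied by \citet{wu} and \citet{dabrowska}. Estimating equations linear in the baseline odds appear in \citet{yang} and \citet{chen}. Undersmoothing different nuisance estimators on different folds is due to \citet{newey}; see also \citet{mcclean}. Local least squares estimation of a cumulative hazard goes back to \citet{li}. Thresholds of the form ``a sum of exponents exceeds $d/2$'', and lower bounds by random signs, are known for uncensored problems from \citet{robins}. \citet{aronow} match moments through a random design density, using Poisson sampling and bumps whose squares sum to one, and we use these devices too. The use of short durations to overcome unobserved heterogeneity is familiar from mixed proportional hazards models \citep{honore,ridder}. The new element of our lower bound is a hierarchy of time scales, each paired with its own covariate scale.

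\subsection{Model and notation}

Let $T$ be the failure time, $C$ the censoring time, $A\in\{0,1\}$ the treatment and $Z$ the covariates, with $C\perp T\mid A,Z$. Time is scaled so that follow-up ends at $1$. We observe $n$ independent copies of $O=(X,\delta,A,Z)$, where $X=\min(T,C,1)$ and $\delta=\one\{T\le\min(C,1)\}$. Given $A=a$ and $Z=z$, let $S_a(t,z)$ and $\lambda_a(t,z)$ be the survival and hazard functions of $T$, and let $S_{ca}$ and $\lambda_{ca}$ be those of $C$. Put $\pi_a(z)=P(A=a\mid Z=z)$. The model is
\begin{equation}\label{model}
\logit S_a(t,z)=\beta a-\log R(t,z),\qquad R(t,z)=\int_0^t r(u,z)\,du,
\end{equation}
with $r$ unknown. We write
\[
\theta=e^\beta,\qquad D_a=\theta^a+R,\qquad Q_a=1/S_a=1+\theta^{-a}R,\qquad w_a=\theta^a\pi_aS_{ca},
\]
so that $\lambda_a=r/D_a$. Let $N(t)=\one\{X\le t,\delta=1\}$, $Y(t)=\one\{X\ge t\}$ and $dM=dN-Y\lambda_A\,dt$. Integrals over time are over $(0,1]$ unless limits are shown, and we often omit the arguments $t$ and $z$. A constant $L\ge3$ is fixed, and the following is assumed throughout.

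\begin{assumption}\label{a1}
$|\beta|\le L$, $\;1/L\le r\le L$, $\;\pi_a\ge1/L$ and $\lambda_{ca}\le L$ for $a=0,1$.
\end{assumption}

\section{Semiparametrically efficient score}

Let $g(t,z)$ have a bounded time derivative and satisfy $g(0,z)=0$. The latter is needed because $R(0,z)=0$ in every submodel. The score of the submodel $R+\epsilon g$ and the score for $\beta$ are
\begin{equation}\label{scores}
\mathcal S[g]=\int\frac{D_A}{r}\,\partial_t\Big(\frac g{D_A}\Big)\,dM,\qquad
S_\beta=-\int AS_A\,dM=A\,\mathcal S[-R].
\end{equation}
The nuisance tangent space $\mathbf\Lambda$ is the closed span of the $\mathcal S[g]$, the integrals against the censoring martingale, and the mean-zero functions of $(A,Z)$ \citep{tsiatis,rava}. The last two families are orthogonal to all integrals against $M$. The efficient score $S_{\rm eff}$ is the projection of $S_\beta$ on $\mathbf\Lambda^\perp$, and the efficient information is $I=ES_{\rm eff}^2$.

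The first lemma gives elements of $\mathbf\Lambda^\perp$ without solving any equation.

\begin{lemma}\label{lem1}
For a bounded function $m(t,z)$ let $v(t,z)=\int_t^1m\,dR$ and
\begin{equation}\label{psi}
\psi_m=(1-2A)\int\frac{D_Am+v}{w_A}\,(D_A\,dN-Y\,dR).
\end{equation}
Then $\psi_m\in\mathbf\Lambda^\perp$, $\;E(\psi_mS_\beta)=Ev(0,Z)$ and $E\psi_m^2=E\sum_a\int(D_am+v)^2w_a^{-1}\,dR$.
\end{lemma}

To select the efficient $m$, put $c_j=D_0^j/w_0+D_1^j/w_1$ for $j=0,1,2$. For each $z$ let $x=(x_1,x_2)^\top$ be the backward product integral determined by
\begin{equation}\label{ode}
x(t)=\begin{pmatrix}0\\1\end{pmatrix}+\int_t^1\Omega\,x\,dR,\qquad
\Omega=\frac1{c_2}\begin{pmatrix}-c_1&1\\ c_0c_2-c_1^2&c_1\end{pmatrix}.
\end{equation}

\begin{theorem}\label{thm1}
Under model \eqref{model} we have $x_2\ge1$ and $S_{\rm eff}=\psi_{m^*}$, where
\begin{equation}\label{mstar}
m^*(t,z)=\frac{x_2(t,z)-c_1(t,z)x_1(t,z)}{c_2(t,z)\,x_2(0,z)}.
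\end{equation}
The information is $I=E\{x_1(0,Z)/x_2(0,Z)\}$. The quantities $|m^*|$, $|S_{\rm eff}|$, $I$ and $1/I$ are bounded by a constant depending only on $L$.
\end{theorem}

\begin{remark}\label{rem}
For a score $\int e_A\,dM$, the equation in Lemma 2 of \citet{rava} is their condition (26). It requires that
\begin{equation}\label{old}
\sum_a\Big\{\frac{e_aw_a}{D_a^2}(t,Z)+\int_0^t\frac{e_aw_a}{D_a^3}\,dR\Big\}
\end{equation}
vanish. It comes from an integration by parts in which the term at the end of follow-up is dropped. For $\psi_m$, expression \eqref{old} equals $(1-e^{-\beta})v(0,Z)$. For the efficient score its mean is thus $(1-e^{-\beta})I$, so that equation fails unless $\beta=0$.
\end{remark}

The score splits into two parts, one for each arm, in which $\beta$ does not appear. For a bounded $m$ define
\begin{align}
\alpha_a(t,z)&=\frac1{\pi_a}\cdot\frac1{S_{ca}}\cdot\Big(Q_am+\int_{(t,1]}m\,dQ_a\Big),\label{alpha}\\
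\Phi_a(O;m,\tilde\alpha,\tilde Q)&=\int m\,d\tilde Q+\one\{A=a\}\int\tilde\alpha\,(\tilde Q\,dN-Y\,d\tilde Q).\label{Phi}
\end{align}
Here $\tilde\alpha(t,z)$ is any bounded function. The function $\tilde Q(t,z)$ is right-continuous in $t$, has uniformly bounded variation, and equals $1$ at $t=0$.

\begin{lemma}\label{lem2}
We have $\psi_m=\Phi_0(O;m,\alpha_0,Q_0)-\theta\,\Phi_1(O;m,\alpha_1,Q_1)$, and
\begin{equation}\label{dr}
E\{\Phi_a(O;m,\tilde\alpha,\tilde Q)\mid Z\}-\int m\,dQ_a=\int(\alpha_a-\tilde\alpha)\,\pi_aS_{ca}\;d(\tilde Q/Q_a).
\end{equation}
\end{lemma}

Hence $\Phi_0-\theta\Phi_1$ has mean zero if, in each arm, either $\tilde\alpha=\alpha_a$ or $\tilde Q=Q_a$. This is double robustness of the mixed bias type \citep{rotnitzky}. Since $\alpha_a$ involves $Q_a$, correct treatment and censoring models alone do not make $\tilde\alpha$ correct.

\section{Semiparametrically efficient estimation}

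For $s>0$, let $\|\cdot\|_s$ be the H\"older norm on $[0,1]^d$. It is the maximum of the supremum norms of the partial derivatives of order at most $\lceil s\rceil-1$ and the H\"older constants, with exponent $s-\lceil s\rceil+1$, of those of highest order.

\begin{assumption}\label{a2}
$Z$ has a density on $[0,1]^d$ with values in $[1/L,L]$. For all $t$ and $a$, the norms $\|r(t,\cdot)\|_s$, $\|\pi_1\|_{s_\pi}$ and $\|\lambda_{ca}(t,\cdot)\|_{s_c}$ are at most $L$.
\end{assumption}

Fix $s,s_\pi,s_c>0$. Let $\mathcal P$ be the set of laws satisfying \eqref{model} and Assumptions \ref{a1} and \ref{a2}, and put
\[
\sigma=s+\min(s,s_\pi,s_c).
\]
All $O_p$ and $o_p$ statements below are uniform over $\mathcal P$. Estimators may be randomized. We call an estimator $\bar\beta$ \emph{uniformly efficient} if the distribution function of $(nI)^{1/2}(\bar\beta-\beta)$ converges to the standard normal one, uniformly over $\mathcal P$.

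Our estimator is built as follows. Put
\[
\ell=(\log n)^2,\qquad h=1/\lceil(n/\ell)^{1/d}\rceil,
\]
and partition $[0,1]^d$ into cubes of side $h$. Split the sample into folds $F_1,\dots,F_6$, indexed modulo $6$, whose sizes differ by at most one. Appendix A gives local product-limit estimators of $Q_a$, $1/S_{ca}$ and $1/\pi_a$ on these cubes, and a plug-in estimator of $m^*$. For each $j$:
\begin{enumerate}
\item Estimate $m^*$ by $\hat m_j$, using $F_{j+1}$.
\item Form $\hat\alpha_{aj}$ from \eqref{alpha} with $m=\hat m_j$, estimating $1/\pi_a$ on $F_{j+2}$, $1/S_{ca}$ on $F_{j+3}$ and $Q_a$ on $F_{j+4}$.
\item Estimate $Q_a$ a second time, by $\hat Q_{aj}$, using $F_{j+5}$.
\end{enumerate}
Then set
\begin{equation}\label{est}
\hat\Psi_a=\frac1n\sum_{j=1}^6\sum_{i\in F_j}\Phi_a(O_i;\hat m_j,\hat\alpha_{aj},\hat Q_{aj}),\qquad
\hat\beta=\log(\hat\Psi_0/\hat\Psi_1),
\end{equation}
with $\hat\beta=0$ if the logarithm is undefined. Every integral in \eqref{est} is a finite sum. The construction uses $d$ and $L$, but not the three exponents.

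\begin{theorem}\label{thm2}
A uniformly efficient estimator of $\beta$ over $\mathcal P$ exists if and only if $\sigma>d/2$. In that case $\hat\beta$ is one, with
\[
\sqrt n(\hat\beta-\beta)=\frac1{I\sqrt n}\sum_{i=1}^nS_{\rm eff}(O_i)+o_p(1),\qquad \hat\Psi_0=I+o_p(1).
\]
\end{theorem}

In particular, Wald intervals with standard error $(n\hat\Psi_0)^{-1/2}$ have uniformly correct asymptotic coverage when $\sigma>d/2$.

At or below the threshold we use only early failures. Let $\tilde\beta$ be the estimator \eqref{est} with every $\hat m_j$ replaced by $\one\{t\le\tau_n\}$, where $\tau_n=\min\{1,(nh^{2\sigma})^{-1/3}\}$.

\begin{theorem}\label{thm3}
Let $\kappa=(d+\sigma)/(3d)$.
\begin{enumerate}
\item[(a)] If $\sigma<d/2$, then for every $\epsilon>0$,
\[
\liminf_{n\to\infty}\;\inf_{\bar\beta}\;\sup_{P\in\mathcal P}P\big(|\bar\beta-\beta|\ge n^{-\kappa-\epsilon}\big)\ge\tfrac12,
\]
where the infimum is over all estimators.
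\item[(b)] If $\sigma\le d/2$, then $\tilde\beta-\beta=O_p(n^{-\kappa}\log n+h^{s+s_\pi})$. This is $O_p(n^{-\kappa}\log n)$ when $3(s+s_\pi)\ge d+\sigma$.
\end{enumerate}
\end{theorem}

If $s_\pi\ge\min(s,s_c)$, the lower bounds in both theorems use only laws with $\pi_1\equiv1/2$. If $\sigma=2s$, they also use only standard exponential censoring. So in a randomized trial whose censoring does not depend on the covariates, the efficiency bound is uniformly attainable exactly when $s>d/4$. For $s<d/4$ the minimax exponent in such a trial is $(d+2s)/(3d)$.

All proofs are in Appendices B and C.

\section{Final remarks}

The three terms in $\sigma$ have different origins. The sums $s+s_\pi$ and $s+s_c$ reflect confounding and covariate-dependent censoring. The term $2s$ reflects non-collapsibility of the odds ratio: variation in $R$ on scales too fine to be resolved acts as a frailty, and randomization does not remove its effect.

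Frailty and censoring need time to distort the risk sets. On a window $[0,\tau]$ their contribution to the error of our estimator is $O(\tau h^\sigma)$, while the sampling error is $O_p\{(n\tau)^{-1/2}\}$. Balancing the two gives $\kappa$, which exceeds $1/3$ in every dimension. Theorem \ref{thm3}(a) shows that later failures cannot improve this exponent.

Some questions remain. When $3(s+s_\pi)<d+\sigma$ and $\sigma<d/2$, root-$n$ estimation is impossible, but our bounds do not identify the exponent. In the rest of the range $\sigma<d/2$ they identify the exponent but not the subpolynomial factors. The proof of Theorem \ref{thm3}(a) uses rough covariate densities, so faster rates may be possible when that density is smooth. Finally, $\tau_n$ depends on $\sigma$, and we have not studied finite-sample performance.

\section*{Appendix}

\subsection*{Appendix A. Formulas}

\paragraph{Local product-limit estimators.}
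Let $N^\circ$ be a counting process with at most one jump, nonincreasing at-risk indicator $Y^\circ$, and intensity $Y^\circ(t)\lambda^\circ(t,Z)$ in the filtration generated by $Z$, $N^\circ$ and $Y^\circ$. Put $Q^\circ=\exp\int_0^t\lambda^\circ\,du$. We use three such processes.
\begin{enumerate}
\item[(i)] $N^\circ=\one\{A=a\}N$ and $Y^\circ=\one\{A=a\}Y$. Then $Q^\circ=Q_a$.
\item[(ii)] $N^\circ(t)=\one\{A=a,\,X\le t,\,X<1,\,\delta=0\}$, with the same $Y^\circ$. Then $Q^\circ=1/S_{ca}$.
\item[(iii)] $N^\circ(t)=\one\{A\ne a,\,T^\circ\le t\}$ and $Y^\circ(t)=1-N^\circ(t-)$, where $T^\circ$ is an independently generated uniform variable on $[0,1]$. Then $\lambda^\circ=(1-\pi_a)/\{1-t(1-\pi_a)\}$ and $Q^\circ(1,z)=1/\pi_a(z)$.
\end{enumerate}
In all three cases $P\{Y^\circ(1)=1\mid Z\}\ge y_*:=\{Le^L(1+Le^L)\}^{-1}$.

Fix a fold, and let $B$ be the cube containing $z$. Sums over $i$ below are over the $n_B$ members of the fold with $Z_i\in B$. Let $\mathbf b$ be the vector of monomials of degree at most $d$, in coordinates that map $B$ onto $[0,1]^d$. Let $\gamma_0$ be $y_*/(2L^2)$ times the smallest eigenvalue of the Lebesgue Gram matrix of these monomials on $[0,1]^d$. Define
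\[
\Gamma(t)=\frac1{n_B}\sum_iY_i^\circ(t)\mathbf b(Z_i)\mathbf b(Z_i)^\top,\qquad
\varpi_i(t,z)=\frac{Y_i^\circ(t)}{n_B}\,\mathbf b(z)^\top\Gamma(t)^{-1}\mathbf b(Z_i).
\]
The weights $\varpi_i(t,z)$ are set to zero if $\Gamma(t)$ has an eigenvalue below $\gamma_0$, and empty sums are zero. The estimator of $Q^\circ$ is
\begin{equation}\label{pl}
\hat Q^\circ(t,z)=\prod_{u\le t}\Big\{1+\sum_i\varpi_i(u,z)\,dN_i^\circ(u)\Big\}.
\end{equation}

\paragraph{The estimator of $m^*$.}
Compute all the estimators \eqref{pl} on one fold. The coefficients $c_j$ and $\Omega$ are smooth functions of
\[
\theta=\frac{Q_0(1,z)-1}{Q_1(1,z)-1},\qquad R=Q_0-1,\qquad 1/\pi_a,\qquad 1/S_{ca}.
\]
Obtain $\hat c_j$ and $\hat\Omega$ by substitution. Before substituting, truncate the estimates of $Q_a(1,z)-1$, $R$, $1/\pi_a$ and $1/S_{ca}$ to $[e^{-L}/L,Le^L]$, $[0,L]$, $[1,L]$ and $[1,e^L]$, respectively. Starting from $\hat x(1)=(0,1)^\top$, go backward through the jumps of $\hat Q_0$:
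\begin{equation}\label{mhat}
\hat x(t-)=\hat x(t)+\hat\Omega(t)\hat x(t)\,d\hat Q_0(t),\qquad
\hat m=\frac{\hat x_2-\hat c_1\hat x_1}{\hat c_2\max\{\hat x_2(0),1\}}.
\end{equation}
For each $z$ this recursion has at most $n_B$ steps.

\subsection*{Appendix B. Proofs of the main results}

The letter $K$ denotes a constant that may change from line to line. Unless stated otherwise it depends only on $L$, $d$ and the three exponents.

We use one elementary identity. Let $D$ be positive and Lipschitz on $[0,1]$, let $m$ be bounded, and let $g$ be right-continuous and of bounded variation with $g(0)=0$. Then
\begin{equation}\label{parts}
\int\Big(Dm+\int_t^1m\,dD\Big)\,d(g/D)=\int m\,dg.
\end{equation}
Indeed, by Fubini's theorem the left side is $\int m\{D\,d(g/D)+(g/D)\,dD\}$.

\begin{proof}[Proof of Lemma \ref{lem1}]
Put $p_a=D_am+v$. We have $D_A\,dN-Y\,dR=D_A\,dM$ and
\[
E[\one\{A=a\}Y(t)\mid Z]\,\lambda_a=w_ar/D_a^2.
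\]
The martingale isometry now gives the formula for $E\psi_m^2$. Together with \eqref{scores} and \eqref{parts} it also gives
\[
E\big(\one\{A=a\}\,\psi_m\,\mathcal S[g]\mid Z\big)=(1-2a)\int p_a\,d(g/D_a)=(1-2a)\int m\,dg.
\]
The sum over $a$ is zero, so $\psi_m\in\mathbf\Lambda^\perp$. Taking $a=1$ and $g=-R$ gives $E(\psi_mS_\beta\mid Z)=v(0,Z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1} and Remark \ref{rem}]
The matrix $\Omega$ is bounded, so \eqref{ode} has a unique solution, which is bounded and Lipschitz. The off-diagonal entries of $\Omega$ are nonnegative, because $c_0c_2-c_1^2=(\theta-1)^2/(w_0w_1)$. Multiplying $x$ by $\exp[K\{R(1)-R(t)\}]$ adds $K$ to the diagonal of $\Omega$. For large $K$ all entries are then nonnegative, and Picard iteration shows that $x_1,x_2\ge0$. The second row of \eqref{ode} gives $x_2\ge1$.

Let $(v,q)=(x_1,x_2)/x_2(0)$ and $p_a=D_am^*+v$. By \eqref{ode} and \eqref{mstar},
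\[
v(t)=\int_t^1m^*\,dR,\qquad q=c_2m^*+c_1v=\sum_a\frac{D_ap_a}{w_a},\qquad
-\frac{dq}{dR}=c_1m^*+c_0v=\sum_a\frac{p_a}{w_a}.
\]
Define $g_a(t)=D_a(t)\int_0^t(p_a/w_a)\,dR$. Then
\[
\frac{d(g_0+g_1)}{dR}=q(t)+\{q(0)-q(t)\}=1,
\]
so $g_0+g_1=R$. On $\{A=a\}$ we have $\mathcal S[g_a]=(1-2a)\psi_{m^*}$. It follows that in both arms
\[
S_\beta-\psi_{m^*}=\mathcal S[-g_0]\in\mathbf\Lambda.
\]
By Lemma \ref{lem1}, $S_{\rm eff}=\psi_{m^*}$ and $I=E(\psi_{m^*}S_\beta)=Ev(0,Z)$.

The bounds on $m^*$, $S_{\rm eff}$ and $I$ follow from Assumption \ref{a1}. For $m\equiv1$, Lemma \ref{lem1} gives $E(\psi_1S_{\rm eff})=ER(1,Z)\ge1/L$ and $E\psi_1^2\le K$. Hence $I\ge1/K$ by the Cauchy--Schwarz inequality.

For the remark, substitute $e_a=(1-2a)(D_am+v)D_a/w_a$ in \eqref{old}. The result is
\[
v\,(D_0^{-1}-D_1^{-1})+\int_0^t\big\{m(D_0^{-1}-D_1^{-1})+v(D_0^{-2}-D_1^{-2})\big\}\,dR.
\]
Its derivative is zero, and its value at $t=0$ is $(1-1/\theta)v(0,Z)$.
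\end{proof}

\begin{proof}[Proof of Lemma \ref{lem2}]
Since $D_a=\theta^aQ_a$, we have $\alpha_a=(D_am+v)/w_a$ and $\int m\,dQ_0=\theta\int m\,dQ_1$. This proves the first claim. Next,
\[
E\big[\one\{A=a\}(\tilde Q\,dN-Y\,d\tilde Q)\mid Z\big]
=\pi_aS_{ca}S_a(\tilde Q\lambda_a\,dt-d\tilde Q)=-\pi_aS_{ca}\,d(\tilde Q/Q_a).
\]
Identity \eqref{parts} with $D=Q_a$ and $g=\tilde Q-Q_a$ gives $\int m\,d(\tilde Q-Q_a)=\int\alpha_a\pi_aS_{ca}\,d(\tilde Q/Q_a)$. These two equations give \eqref{dr}.
\end{proof}

In the upper bounds below we replace each of $s,s_\pi,s_c$ by its minimum with $d$. This changes the H\"older bounds by at most a constant factor. It preserves the inequality $\sigma>d/2$, and it preserves the value of $\sigma$ and the rate in Theorem \ref{thm3}(b) when $\sigma\le d/2$.

\begin{proof}[Proof of Theorem \ref{thm2}]
\emph{Sufficiency.} Let $\sigma>d/2$, so that $h^{s+s_\pi}\le h^\sigma=o(n^{-1/2})$. By Lemma \ref{lem4} with $\tau=1$, we may replace $\hat\alpha_{aj}$ and $\hat Q_{aj}$ in $\hat\Psi_a$ by the true $\alpha_a$ for the weight $\hat m_j$ and the true $Q_a$, with error $o_p(n^{-1/2})$. Lemma \ref{lem2} then gives
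\[
\hat\Psi_0-\theta\hat\Psi_1=\frac1n\sum_j\sum_{i\in F_j}\psi_{\hat m_j}(O_i)+o_p(n^{-1/2}).
\]
Write $\psi_{\hat m_j}=S_{\rm eff}+\psi_{\hat m_j-m^*}$. Given $F_{j+1}$, the variables $\psi_{\hat m_j-m^*}(O_i)$, $i\in F_j$, are independent with mean zero. By Lemmas \ref{lem1} and \ref{lem5} their variance is $o_p(1)$. Therefore
\[
\hat\Psi_0-\theta\hat\Psi_1=\frac1n\sum_{i=1}^nS_{\rm eff}(O_i)+o_p(n^{-1/2}).
\]
After the same replacement the summands of $\hat\Psi_0$ are bounded, and their conditional mean is $E\int m^*\,dR+o_p(1)$. Thus $\hat\Psi_0=I+o_p(1)$. With probability tending to one,
\begin{equation}\label{log}
\hat\beta-\beta=-\log\{1-(\hat\Psi_0-\theta\hat\Psi_1)/\hat\Psi_0\},
\end{equation}
and the expansion follows. Since $S_{\rm eff}$ and $1/I$ are bounded, the Berry--Esseen theorem gives uniform efficiency.

\emph{Necessity.} For $\sigma<d/2$ we have $\kappa<1/2$, and the claim follows from Theorem \ref{thm3}(a), proved next. Let $\sigma=d/2$. Fix a small $t_0$, and apply Lemma \ref{lem6} with
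\[
k_*=j_*=1,\qquad \mu_1=t_0^3,\qquad \Delta=t_0^3/\sqrt n.
\]
Then $e_1/h_1^\sigma=t_0^{1/2}$, so the lemma applies, and $n\mathcal R\le3t_0^7+o(1)$. The total variation distance between the two mixtures is therefore at most $Kt_0^{7/2}+o(1)$, with $K$ independent of $t_0$.

Suppose that $\bar\beta$ is uniformly efficient. The event $\{\bar\beta>\log2\}$ has probability $1/2+o(1)$ under the first mixture. Under the second mixture $\beta\ge\log2+\Delta$ and $I\ge1/K$, so it has probability at least $1/2+t_0^3/K-o(1)$. For small $t_0$ this contradicts the bound on the total variation distance.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
(a) Put $\bar\sigma=\sigma/d<1/2$. In Lemma \ref{lem6} take
\[
t_0=n^{-(1-2\bar\sigma)/3},\qquad \eta=t_0^{1/k_*},\qquad t_k=t_0\eta^{-k},\qquad \mu_k=\eta^k,\qquad \Delta=\eta^{1/2}n^{-\kappa}.
\]
Fix $k_*$ so large that $\eta^{1/2}n^\epsilon\to\infty$, and then $j_*$ so large that $n\eta^{j_*}\to0$. We have $e_k=\eta^{k-1/2}n^{-\bar\sigma}$ and $h_k^\sigma=\eta^{k\bar\sigma}n^{-\bar\sigma}$. Hence $e_k/h_k^\sigma\le\eta^{1/2-\bar\sigma}\to0$, and the lemma applies for large $n$. Moreover,
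\[
n\Delta^2t_0=n\mu_k\Delta^2t_k=\eta,\qquad n\Delta^2e_kt_k=\eta^{1/2}n^{-\bar\sigma},\qquad n\mu_k^{j_*}e_k^2\le n\eta^{j_*}.
\]
So $n\mathcal R\to0$, and the total variation distance between the mixtures tends to zero. Their values of $\beta$ differ by at least $\Delta$, which exceeds $2n^{-\kappa-\epsilon}$ for large $n$. The probabilities that an estimator errs by at least $n^{-\kappa-\epsilon}$ under the two mixtures therefore sum to at least $1-o(1)$.

(b) Let $m=\one\{t\le\tau_n\}$ and $\epsilon_n=(n\tau_n)^{-1/2}+\tau_nh^\sigma+h^{s+s_\pi}$. For large $n$ we have $nh^{2\sigma}\ge nh^d\ge1$. The first two terms of $\epsilon_n$ then both equal $(h^\sigma/n)^{1/3}\le n^{-\kappa}\log n$.

The variable $\Phi_0(O;m,\alpha_0,Q_0)$ has mean $ER(\tau_n,Z)\ge\tau_n/L$, and $\psi_m$ has mean zero. Both have variance at most $K\tau_n$. Lemmas \ref{lem2} and \ref{lem4} give
\[
\hat\Psi_0=ER(\tau_n,Z)+O_p(\tau_n\epsilon_n),\qquad \hat\Psi_0-\theta\hat\Psi_1=O_p(\tau_n\epsilon_n).
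\]
By \eqref{log}, $\tilde\beta-\beta=O_p(\epsilon_n)$. If $3(s+s_\pi)\ge d+\sigma$, then $h^{s+s_\pi}\le(\ell/n)^\kappa\le n^{-\kappa}\log n$.
\end{proof}

\subsection*{Appendix C. Additional lemmas}

In Lemmas \ref{lem3}--\ref{lem5} the three exponents are at most $d$. Let $\mathcal G$ record which cube contains each $Z_i$. By Chernoff's inequality and a union bound, there is a $K$ such that every fold has between $\ell/K$ and $K\ell$ members in every cube, with probability tending to one uniformly over $\mathcal P$. We work on this event and write $\EE$ for expectation given $\mathcal G$. Given $\mathcal G$ the observations are independent, and their conditional laws given the covariates are unchanged.

\begin{lemma}\label{lem3}
Let $s^\circ=s,s_c,s_\pi$ in cases (i), (ii), (iii) of Appendix A, respectively. Fix $z$, and let $V$ be either $\hat Q^\circ/Q^\circ-1$ or $\hat Q^\circ-Q^\circ$. Then $V(0)=0$, and:
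\begin{enumerate}
\item[(a)] $\hat Q^\circ$ and $V$ have total variation at most $K$;
\item[(b)] $\EE V(t)$ is Lipschitz in $t$ with constant $Kh^{s^\circ}$;
\item[(c)] $\EE\sup_t(\int_0^tg\,dV)^2\le K\ell^{-1}\int g^2\,dt$ for every bounded nonrandom $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|\varpi_i|\le K/n_B$, and there are at most $n_B$ jumps. This gives (a).

The rescaled density of $Z_i$ on its cube is at least $L^{-2}$, so all eigenvalues of $\EE\Gamma(1)$ are at least $2\gamma_0$. By Hoeffding's inequality, applied to each entry, $\Gamma(1)$ has an eigenvalue below $\gamma_0$ with probability at most $Ke^{-\ell/K}\le Kh^{2d}$. Off this event the weights reproduce polynomials of degree $d$ at every time, because $\Gamma(t)$ is nonincreasing.

Assumptions \ref{a1} and \ref{a2} give $\|\lambda^\circ(t,\cdot)\|_{s^\circ}\le K$. By Taylor's theorem,
\[
\varepsilon(t)=\sum_i\varpi_i(t,z)\lambda^\circ(t,Z_i)-\lambda^\circ(t,z)
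\]
is bounded by $Kh^{s^\circ}$ off the exceptional event, and it is always bounded by $K$. Hence $\EE\varepsilon(t)^2\le Kh^{2s^\circ}\le K/\ell$.

Let $M_i^\circ$ be the orthogonal martingales of the $N_i^\circ$. The bounded process $J=\hat Q^\circ/Q^\circ$ satisfies
\[
dJ(t)=J(t-)\Big\{\varepsilon(t)\,dt+\sum_i\varpi_i(t,z)\,dM_i^\circ(t)\Big\}.
\]
The weights are predictable, and $\sum_i\varpi_i^2\le K/\ell$. Taking expectations gives (b) for $V=J-1$. The Cauchy--Schwarz inequality for the drift and Doob's inequality for the martingale give (c). The other choice of $V$ follows from $\hat Q^\circ-Q^\circ=Q^\circ(J-1)$, since $Q^\circ$ is Lipschitz.
\end{proof}

\begin{lemma}\label{lem4}
Fix $j$, $a$ and a nonrandom $\tau\in(0,1]$. Let $m$ depend on the data only through $F_{j+1}$, with $|m|\le K$ and $m=0$ for $t>\tau$. Form $\alpha_a$ and $\hat\alpha_{aj}$ with this $m$, and put
\[
\Xi_i=\Phi_a(O_i;m,\hat\alpha_{aj},\hat Q_{aj})-\Phi_a(O_i;m,\alpha_a,Q_a).
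\]
Then, uniformly in $\tau$,
\[
\frac1n\sum_{i\in F_j}\Xi_i=O_p\Big\{\Big(\frac\tau{n\ell}\Big)^{1/2}+\tau h^{s+s_\pi}+\tau^2h^\sigma\Big\}.
\]
\end{lemma}

\begin{proof}
Condition also on $F_{j+1}$, and drop the subscripts $a$ and $j$ from the nuisance functions. Both $\alpha$ and $\hat\alpha$ are bounded and vanish for $t>\tau$. The estimator $\hat\alpha$ is a product of three independent bounded factors, each linear in one estimator \eqref{pl}. For $t\le\tau$, Lemma \ref{lem3} therefore gives
\begin{equation}\label{alphaerr}
|\EE\hat\alpha-\alpha|\le K(h^{s_\pi}+\tau h^{s_c}+\tau h^s),\qquad \EE(\hat\alpha-\alpha)^2\le K/\ell.
\end{equation}

By \eqref{dr}, given $Z_i=z$ and the other folds, $\Xi_i$ has mean
\[
\mathcal B(z)=\int(\alpha-\hat\alpha)\,\pi S_c\,d(\hat Q/Q).
\]
Here $\hat\alpha$ and $\hat Q$ are independent. So \eqref{alphaerr} and Lemma \ref{lem3}(b),(c) give
\[
|\EE\mathcal B(z)|\le K(\tau h^{s+s_\pi}+\tau^2h^\sigma),\qquad \EE\mathcal B(z)^2\le K\tau/\ell^2.
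\]
The first inequality bounds the mean of the average.

For the variance, write
\[
\Xi_i=\int m\,d(\hat Q-Q)+\one\{A_i=a\}\Big[\int(\hat\alpha\hat Q-\alpha Q)\,dN_i-\int Y_i\hat\alpha\,d(\hat Q-Q)-\int Y_i(\hat\alpha-\alpha)\,dQ\Big].
\]
Each of the four integrals has second moment at most $K\tau/\ell$. For the first and third, apply Lemma \ref{lem3}(c) given $O_i$ and $\hat\alpha$. For the other two use \eqref{alphaerr} and $\EE(\hat Q-Q)^2\le K/\ell$, noting that $N_i$ has at most one jump and bounded intensity.

For $i\ne i'$ we have $|\EE\,\Xi_i\Xi_{i'}|=|\EE\,\mathcal B(Z_i)\mathcal B(Z_{i'})|\le K\tau/\ell^2$. The sum of the $\Xi_i$ over one cube thus has second moment at most $K\tau$. These sums are independent across cubes, and there are at most $Kn/\ell$ cubes. The variance of the average is therefore at most $K\tau/(n\ell)$.
\end{proof}

\begin{lemma}\label{lem5}
The estimator \eqref{mhat} satisfies $|\hat m|\le K$ and $\EE\sup_t|\hat m(t,z)-m^*(t,z)|^2\le K/\ell$ for every $z$.
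\end{lemma}

\begin{proof}
Boundedness follows from the truncation and Lemma \ref{lem3}(a). Since $dR=dQ_0$,
\[
\hat x(t)-x(t)=\int_{(t,1]}\hat\Omega(\hat x-x)\,d\hat Q_0+\int_{(t,1]}(\hat\Omega-\Omega)x\,d\hat Q_0+\int_{(t,1]}\Omega x\,d(\hat Q_0-Q_0).
\]
The function $\Omega x$ is Lipschitz in $t$. By integration by parts, the last term is at most $K\sup_t|\hat Q_0-Q_0|$ in norm. The discrete Gronwall inequality now gives
\[
\sup_t|\hat x-x|\le K\big(\sup_t|\hat\Omega-\Omega|+\sup_t|\hat Q_0-Q_0|\big).
\]
The maps that define $\hat c_j$, $\hat\Omega$ and $\hat m$ are Lipschitz on the relevant compact ranges, and $x_2(0)\ge1$. Lemma \ref{lem3}(c) with $g=1$ completes the proof.
\end{proof}

The last lemma supplies both lower bounds.

\begin{lemma}\label{lem6}
Fix integers $k_*,j_*\ge1$. There are constants $\varepsilon_0\in(0,1)$ and $K$, depending only on $k_*$, $j_*$, $d$ and the three exponents, with the following property. Let $\Delta>0$, $\;0<t_0<\dots<t_{k_*}=1$ and $\mu_1,\dots,\mu_{k_*}\in(0,1]$. For $1\le k\le k_*$ put
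\[
h_k=(\mu_k/n)^{1/d},\qquad e_k=\Delta/t_{k-1},
\]
and suppose that $e_k\le\varepsilon_0h_k^\sigma$. Then there are two priors on $\mathcal P$, one with $\beta=\log2$ and one with $\beta=\log2-\log(1-\Delta)$, whose mixture laws for $(O_1,\dots,O_n)$ are within total variation distance $K(n\mathcal R)^{1/2}+Ke^{-n/K}$. Here
\[
\mathcal R=\Delta^2t_0+\sum_{k=1}^{k_*}\big(\Delta^2e_kt_k+\mu_k\Delta^2t_k+\mu_k^{j_*}e_k^2\big).
\]
\end{lemma}

\begin{proof}
We change the odds ratio on one time scale after another. The change on scale $k$ is offset by correlating two random signs on cubes of side $2h_k$.

Primes denote time derivatives. Write $|g|_1=|g|+|g'|$, a function of $t$, and $\one_k(t)=\one\{t\le4t_k\}$.

\medskip\noindent\emph{Step 1: latent variables.}
Take a smooth $\varphi$, compactly supported in $(-1,1)^d$, with $\sum_{\mathbf j\in\mathbb Z^d}\varphi(z-\mathbf j)^2=1$. For $\iota=(k,\mathbf j)$ with $1\le k\le k_*$, put
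\[
\varphi_\iota(z)=\varphi(z/h_k-\mathbf j),\qquad B_\iota=h_k(\mathbf j+[-1,1)^d)\cap[0,1]^d,
\]
and keep only the indices with $B_\iota$ nonempty. A \emph{layer} consists of the indices with a given $k$ and a given value of $\mathbf j$ modulo $2$. There are $2^dk_*$ layers, and the cubes of each layer partition $[0,1]^d$.

Let $U$ be uniform on an interval centered at $1$, so short that any product of $2^dk_*$ of its points lies in $[3/4,4/3]$. There is a function $\gamma$ with
\begin{equation}\label{gamma}
|\gamma(U)|\le1,\qquad c_*:=E\{\gamma(U)U\}>0,\qquad E\{\gamma(U)U^j\}=0\quad(2\le j\le j_*).
\end{equation}
Indeed, take a small positive multiple of the residual of $U$ after $L^2$ projection on the span of $U^2,\dots,U^{j_*}$.

Each layer has a switch $\varsigma\in\{0,1\}$, and $\varsigma_\iota$ denotes the switch of the layer containing $\iota$. Given the switches, draw independent triples $(U_\iota,\xi_\iota,\zeta_\iota)$. Here $U_\iota$ is distributed as $U$, and given $U_\iota$ the signs take the value $(\xi,\zeta)\in\{-1,1\}^2$ with probability $\{1+\varsigma_\iota\xi\zeta\gamma(U_\iota)\}/4$.

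\medskip\noindent\emph{Step 2: functions of time.}
Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and equal to $0$ on $[2,\infty)$. Put
\[
\chi_0(t)=\chi(t/t_0),\qquad \chi_k(t)=\chi(t/t_k)-\chi(t/t_{k-1})\quad(k\ge1),\qquad H_k(t)=\Delta\,t\,\chi_k(t).
\]
Then $\sum_{k\ge0}H_k(t)=\Delta t$ on $[0,1]$, and $|t^i\chi_k^{(i)}|\le K$ for $i\le2$. For $k\ge1$, $\chi_k$ vanishes outside $[t_{k-1},2t_k]$.

Put $u_k=e_k^{s/\sigma}$, and let a bar denote division by $2+t$. For $k\ge1$ we define functions $g_k,\tilde g_k,b_k,\tilde b_k,\rho_{0k},\rho_{1k}$ by the first of the following cases that applies. Functions not mentioned are zero.

\emph{Case 1: $\sigma=2s$.} Take
\[
g_k=u_kt\,\chi\Big(\frac t{2t_k}\Big),\qquad \tilde g_k=\frac{(1+t)(2+t)\Delta\chi_k}{2c_*u_k},\qquad \rho_{0k}=(2+t)H_k,\qquad \rho_{1k}=(1+t)H_k.
\]

\emph{Case 2: $\sigma=s+s_c$.} Take $g_k$ as in Case 1, and
\[
b_k=\frac{(2+t)^2(\bar H_k)'}{2c_*u_k},\qquad \tilde b_k=c_*b_k\bar g_k-\bar H_k,\qquad \rho_{1k}=-H_k.
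\]

\emph{Case 3: $\sigma=s+s_\pi$.} Take the constant $b_k=e_k/u_k$, and
\[
g_k=H_k/(c_*b_k),\qquad \rho_{1k}=-H_k.
\]

In every case, with $\mathsf b$ standing for either $\tilde g_k$ or $b_k$,
\begin{equation}\label{size}
\begin{gathered}
|g_k|_1+|\tilde g_k|_1\le Ku_k\one_k,\qquad |\mathsf b|_1\le Ke_k/u_k,\\
|g_k\mathsf b|+|g_k'\mathsf b|+|g_k\mathsf b'|+|\rho_{ak}|_1+|\tilde b_k|_1\le K\Delta\one_k.
\end{gathered}
\end{equation}
In Cases 1 and 2 this follows from $|g_k|\le Ku_kt$, from $|\mathsf b|+|t\mathsf b'|\le K\Delta/u_k$, and from $\mathsf b=0$ on $[0,t_{k-1}]$. In Case 1 we also use $e_k/u_k=u_k$. In Case 3 it follows from $|H_k|_1\le K\Delta\one_k$ and $\Delta\le e_k$. The hypothesis on $e_k$ gives
\begin{equation}\label{small}
u_k\le\varepsilon_0^{s/\sigma}h_k^s,\qquad \Delta\le e_k/u_k\le\varepsilon_0^{1-s/\sigma}h_k^{\sigma-s}.
\end{equation}

\medskip\noindent\emph{Step 3: the laws.}
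With $k$ denoting the first component of $\iota$, define
\begin{gather*}
y_a=\sum_\iota\big\{\varphi_\iota(\xi_\iota g_k+\zeta_\iota\tilde g_k)+\varsigma_\iota\varphi_\iota^2\rho_{ak}\big\},\qquad
\mathsf S_a(t,y)=\frac{2^a}{2^a+t+y},\\
W_0=e^{-t},\qquad W_1=e^{-t}\prod_\iota\big(1+\zeta_\iota\varphi_\iota b_k+\varsigma_\iota\varphi_\iota^2\tilde b_k\big),\qquad
f(z)=\prod_{\iota:\,z\in B_\iota}U_\iota.
\end{gather*}
Note that $y_a(0,z)=0$.

The outcomes in one arm are a failure at $t\in[0,1)$, a censoring at $t\in[0,1)$, and survival to $t=1$. On these three components define the bilinear map
\[
\mathcal D(W,S)=\big(-WS',\;-W'S,\;W(1)S(1)\big).
\]
Let $p(z,\cdot)$ equal $\mathcal D\{W_a,\mathsf S_a(t,y_a)\}$ in arm $a$. Add a dummy outcome $*$, with $p(z,*)=3-W_1(0,z)$. Let $\nu$ be Lebesgue measure on the four intervals and counting measure on the three points. Then $\int p\,d\nu=4$ for every $z$ and all values of the latent variables. For small $\varepsilon_0$, \eqref{size} and \eqref{small} give $1/K\le p\le K$ and $0.9\le W_1(0,z)\le1.1$.

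Consider a Poisson process with intensity $nf(z)p(z,o)\,dz\,\nu(do)$. Given the latent variables, its non-dummy points, in random order, are independent copies of $O$ under a law with
\[
S_a=\mathsf S_a(t,y_a),\qquad S_{ca}=\frac{W_a(t,z)}{W_a(0,z)},\qquad \logit\pi_1=\log W_1(0,z).
\]
The covariate density is proportional to $f(z)\{1+W_1(0,z)\}$, and so lies in $[1/2,2]$. The expected number of non-dummy points is at least $1.4n$, so there are at least $n$ of them except with probability $Ke^{-n/K}$. It is thus enough to bound the squared Hellinger distance between the two mixed Poisson processes by $Kn\mathcal R$.

The first prior has all switches equal to $0$. Then $y_0=y_1$, and \eqref{model} holds with $R=t+y_0$ and $\theta=2$.

For the second prior set all switches to $1$. Since $\rho_{0k}-\rho_{1k}=H_k$, this gives $y_0-y_1=\Delta t-H_0$. Then make the final adjustment
\begin{equation}\label{adjust}
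y_1\longmapsto y_1-H_0-\Delta y_0.
\end{equation}
After it $t+y_1=(1-\Delta)(t+y_0)$, so \eqref{model} holds with $R=t+y_0$ and $\theta=2/(1-\Delta)$.

We check that both priors are supported on $\mathcal P$. A sum of disjointly supported smooth bumps whose derivatives of order $i$ are $O(\epsilon h_k^{-i})$ has H\"older norm $O(\epsilon h_k^{-s'})$ for any fixed exponent $s'$. Under either prior the terms with $\rho_{0k}$ sum to a function of $t$ alone. Hence
\[
\|r(t,\cdot)-1\|_s\le K\Delta+K\sum_ku_kh_k^{-s}.
\]
We always have $\lambda_{c0}=1$. In Cases 1 and 3, $\lambda_{c1}=1$, and in Cases 1 and 2, $\pi_1=1/2$. In the remaining cases $\|\lambda_{c1}(t,\cdot)-1\|_{s_c}$ and $\|\logit\pi_1\|_{s_\pi}$ are at most $K\sum_k(e_k/u_k)h_k^{-(\sigma-s)}$, because $\log W_1+t$ is a sum of such bumps over the layers. By \eqref{small} all these bounds are small when $\varepsilon_0$ is. Since $L\ge3$, Assumptions \ref{a1} and \ref{a2} hold.

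Put $\omega=\Delta+\sum_{k\ge1}u_k\one_k$. We regard $\omega$ and $\one_k$ as functions of the outcome through its time, equal to zero at $*$. Since $2s\ge\sigma$, we have $u_k^2\le e_k$. Also $\Delta^2\le\Delta\le e_kt_k$. Therefore
\begin{equation}\label{omega}
|y_a|_1\le K\omega,\qquad \int\one_k\,d\nu\le Kt_k,\qquad \int\omega^2\,d\nu\le K\sum_ke_kt_k.
\end{equation}
The adjustment \eqref{adjust} changes $p$ by at most $K\Delta(\one_0+\omega)$. The squared Hellinger distance between two Poisson processes is at most that between their intensities. By convexity, the adjustment therefore costs at most $Kn\mathcal R$ in squared Hellinger distance.

The number of layers is fixed. By the triangle inequality, it remains to prove the same bound for turning on one switch, with the other switches at arbitrary values.

\medskip\noindent\emph{Step 4: one observation.}
Fix a layer, with index $k$. Condition on the latent variables of all other layers; their law does not depend on this switch. Fix a cube $B_\iota$ of the layer, and drop the subscripts from $\varphi_\iota$, its latent variables and the functions of Step 2. On this cube $p=p^\varsigma_{\xi\zeta}$. For any $G_{\xi\zeta}$ write
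\[
\langle G\rangle=\frac14\sum_{\xi,\zeta=\pm1}G_{\xi\zeta},\qquad [G]=\frac14\sum_{\xi,\zeta=\pm1}\xi\zeta\,G_{\xi\zeta}.
\]
We claim that
\begin{equation}\label{one}
|p^1-p^0|+\big|[p^1]\big|\le K\Delta\one_k,\qquad
\big|\langle p^1-p^0\rangle+c_*[p^1]\big|\le K\Delta\omega.
\end{equation}
At $*$ the left sides vanish, because $\tilde b(0)=0$ and $W_1$ does not involve $\xi$.

In arm $a$, let $W$ be the part of $W_a$ that comes from $e^{-t}$ and the other layers, so that $|W|_1\le K$. Put $\Upsilon=1+\zeta\varphi b+\varsigma\varphi^2\tilde b$, reading $b=\tilde b=0$ in arm $0$. Let $(\xi,\zeta,\varsigma)$ range over $[-1,1]^2\times[0,1]$, and let dots denote derivatives of $\mathsf S=\mathsf S_a$ in $y$. Then
\begin{align*}
\partial_\varsigma p&=\varphi^2\big\{\mathcal D(W\tilde b,\mathsf S)+\mathcal D(W\Upsilon,\dot{\mathsf S}\rho_a)\big\},\\
\partial_\xi\partial_\zeta p&=\varphi^2\big\{\mathcal D(Wb,\dot{\mathsf S}g)+\mathcal D(W\Upsilon,\ddot{\mathsf S}g\tilde g)\big\}.
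\end{align*}
Each component of $\mathcal D$ contains at most one time derivative. By \eqref{size}, both expressions are therefore $O(\Delta\one_k)$. Now $p^1-p^0$ is the average of the first over $\varsigma\in[0,1]$, and $[p^1]$ is the average of the second over $(\xi,\zeta)\in[-1,1]^2$ at $\varsigma=1$. This proves the first part of \eqref{one}.

For the second part, evaluate $\mathsf S,\dot{\mathsf S},\ddot{\mathsf S}$ at $y=0$ instead of $y=y_a$. By \eqref{size} and \eqref{omega} the error is $O(\Delta\omega)$. After this replacement the term $\zeta\varphi b$ of $\Upsilon$ averages to zero, and the term $\varsigma\varphi^2\tilde b$ contributes $O(\Delta^2)$. What is left of $\langle p^1-p^0\rangle+c_*[p^1]$ is $\varphi^2$ times
\begin{equation}\label{match}
\mathcal D(W\tilde b,\mathsf S)+c_*\mathcal D(Wb,\dot{\mathsf S}g)+\mathcal D\big(W,\dot{\mathsf S}\rho_a+c_*\ddot{\mathsf S}g\tilde g\big),\qquad y=0.
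\end{equation}

We show that \eqref{match} is zero for every $W$. In Case 1 we have $b=\tilde b=0$, $\;\ddot{\mathsf S}=-2\dot{\mathsf S}/(2^a+t)$ and $\rho_a=2c_*g\tilde g/(2^a+t)$, so it vanishes. In Cases 2 and 3 all terms vanish in arm $0$. In arm $1$ we have $\dot{\mathsf S}=-\mathsf S/(2+t)$, and \eqref{match} becomes
\[
\mathcal D(W\tilde b,\mathsf S)-c_*\mathcal D(Wb,\mathsf S\bar g)+\mathcal D(W,\mathsf S\bar H).
\]
By construction, in both cases,
\[
\tilde b+\bar H=c_*b\bar g,\qquad (\bar H)'=c_*b(\bar g)',\qquad\text{and hence}\qquad \tilde b'=c_*b'\bar g.
\]
The first identity cancels the coefficients of $W\mathsf S'$, $W'\mathsf S$ and $W(1)\mathsf S(1)$. The second and third cancel the coefficient of $W\mathsf S$ in the failure and censoring components, respectively. This proves \eqref{one}.

\medskip\noindent\emph{Step 5: several observations in a cube.}
On $B_\iota$ write $f=Uf_-$, and put $\mu=4n\int_{B_\iota}f_-\,dz\le K\mu_k$. Let $\Pi(dz,do)=nf_-(z)\,dz\,\nu(do)$. On configurations of $j$ points, the mixed process on this cube has density
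\[
q_j^\varsigma=E_\varsigma\big\{e^{-\mu U}U^j(p^\varsigma_{\xi\zeta})^{\otimes j}\big\}\ge K^{-j-1}
\]
with respect to $\Pi^{\otimes j}/j!$. Put $\mathsf m_j=E(U^je^{-\mu U})$ and $\tilde{\mathsf m}_j=E\{\gamma(U)U^je^{-\mu U}\}$. Then
\[
q_j^1-q_j^0=\mathsf m_j\big\langle(p^1)^{\otimes j}-(p^0)^{\otimes j}\big\rangle+\tilde{\mathsf m}_j\big[(p^1)^{\otimes j}\big].
\]

For $j=0$ this is zero. For $j=1$ we have $\mathsf m_1=1+O(\mu)$ and $\tilde{\mathsf m}_1=c_*+O(\mu)$. By \eqref{one},
\[
|q_1^1-q_1^0|\le K\Delta(\omega+\mu\one_k).
\]

For $j\ge2$, Taylor expansion of $e^{-\mu U}$ and \eqref{gamma} give $|\tilde{\mathsf m}_j|\le K^j\mu^{(j_*+1-j)_+}$. By \eqref{size},
\[
|\partial_\xi p|\le Ku_k,\qquad |\partial_\zeta p|\le Ke_k/u_k,\qquad |\partial_\xi\partial_\zeta p|\le K\Delta\le Ke_k.
\]
The product rule then gives $|[(p^1)^{\otimes j}]|\le K^je_k$. Together with \eqref{one},
\[
|q_j^1-q_j^0|\le K^j\Big\{\Delta\sum_{i=1}^j\one_k(o_i)+e_k\mu^{(j_*+1-j)_+}\Big\}.
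\]

We have $\mu\le K$ and $j+2(j_*+1-j)_+\ge j_*+1$. So the squared Hellinger distance on this cube is at most
\[
\sum_{j\ge1}\frac1{j!}\int\frac{(q_j^1-q_j^0)^2}{q_j^0}\,d\Pi^{\otimes j}
\le K\mu\Big(\Delta^2\int\omega^2\,d\nu+\mu\Delta^2t_k+\mu^{j_*}e_k^2\Big)\le K\mu\mathcal R,
\]
where the last step uses \eqref{omega}. Given the other layers, the processes on the cubes of this layer are independent, and their values of $\mu$ sum to at most $Kn$. Squared Hellinger distance is subadditive over products and jointly convex. Turning on the switch therefore costs at most $Kn\mathcal R$, as required.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aronow and Lopatto(2026)]{aronow}
Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

\bibitem[Bennett(1983)]{bennett}
Bennett, S. (1983). Analysis of survival data by the proportional odds model. \emph{Statistics in Medicine}, 2, 273--277.

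\bibitem[Chen et~al.(2012)]{chen}
Chen, Y. Q., Hu, N., Cheng, S.-C., Musoke, P. and Zhao, L. P. (2012). Estimating regression parameters in an extended proportional odds model. \emph{Journal of the American Statistical Association}, 107, 318--330.

\bibitem[Dabrowska(2006)]{dabrowska}
Dabrowska, D. M. (2006). Information bounds and efficient estimation in a class of censored transformation models. arXiv:math/0608088.

\bibitem[Hern\'an(2010)]{hernan}
Hern\'an, M. A. (2010). The hazards of hazard ratios. \emph{Epidemiology}, 21, 13--15.

\bibitem[Honor\'e(1990)]{honore}
Honor\'e, B. E. (1990). Simple estimation of a duration model with unobserved heterogeneity. \emph{Econometrica}, 58, 453--473.

\bibitem[Li and Doss(1995)]{li}
Li, G. and Doss, H. (1995). An approach to nonparametric regression for life history data using local linear fitting. \emph{Annals of Statistics}, 23, 787--823.

\bibitem[Martinussen et~al.(2020)]{martinussen}
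Martinussen, T., Vansteelandt, S. and Andersen, P. K. (2020). Subtleties in the interpretation of hazard contrasts. \emph{Lifetime Data Analysis}, 26, 833--855.

\bibitem[McClean et~al.(2024)]{mcclean}
McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

\bibitem[Murphy et~al.(1997)]{murphy}
Murphy, S. A., Rossini, A. J. and van der Vaart, A. W. (1997). Maximum likelihood estimation in the proportional odds model. \emph{Journal of the American Statistical Association}, 92, 968--976.

\bibitem[Newey and Robins(2018)]{newey}
Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

\bibitem[Rava et~al.(2023)]{rava}
Rava, D., Bradic, J. and Xu, R. (2023). Semiparametrically efficient score for the survival odds ratio. arXiv:2310.14448.

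\bibitem[Ridder and Woutersen(2003)]{ridder}
Ridder, G. and Woutersen, T. M. (2003). The singularity of the information matrix of the mixed proportional hazard model. \emph{Econometrica}, 71, 1579--1589.

\bibitem[Robins et~al.(2009)]{robins}
Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3, 1305--1321.

\bibitem[Rotnitzky et~al.(2021)]{rotnitzky}
Rotnitzky, A., Smucler, E. and Robins, J. M. (2021). Characterization of parameters with a mixed bias property. \emph{Biometrika}, 108, 231--238.

\bibitem[Tsiatis(2006)]{tsiatis}
Tsiatis, A. A. (2006). \emph{Semiparametric Theory and Missing Data}. Springer, New York.

\bibitem[Wu(1995)]{wu}
Wu, C. O. (1995). Estimating the real parameter in a two-sample proportional odds model. \emph{Annals of Statistics}, 23, 376--395.

\bibitem[Yang and Prentice(1999)]{yang}
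Yang, S. and Prentice, R. L. (1999). Semiparametric inference in the proportional odds regression model. \emph{Journal of the American Statistical Association}, 94, 125--136.

\end{thebibliography}

\end{document}
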